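\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[margin=1.1in]{geometry}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\MVM}{\textsc{MVMRec}}
\newcommand{\MVC}{\textsc{MVCRec}}

\title{\textsc{CoinPress} via Leverage Scores:\\ An Elementary Analysis of Private Mean and Covariance Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, elementary proof of the guarantees of \textsc{CoinPress}, the private Gaussian mean and covariance estimators of Biswas, Dong, Kamath, and Ullman. The algorithms and sample complexities are unchanged. We compare the covariance iteration with the empirical covariance instead of the true one. A single chain of matrix inequalities then shows both that no point is clipped and that the iteration converges. The tail bounds needed to finish are proved here from the Gaussian and chi-squared moment generating functions.
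\end{abstract}

\section{Introduction}
The usual way to estimate a mean or covariance privately is to clip the data to a known region and perturb the empirical estimate. The noise grows with the region, so a user with little prior knowledge gets a poor answer. Biswas, Dong, Kamath, and Ullman~\cite{BDKU20} address this by iterating: each noisy estimate supplies a smaller region for the next. Their method, \textsc{CoinPress}, pays only logarithmically for a loose initial region.

The harder of their two main results is the one for covariance~\cite[Theorem 3.3]{BDKU20}. Its proof is a probabilistic induction that keeps a confidence ellipsoid between two explicit matrices. Each step uses a sharp-constant spectral bound for Gaussian sample covariances~\cite[(6.12)]{Wai19}, the Bandeira--van Handel inequality~\cite{BvH16}, and Gaussian concentration of Lipschitz functions. The last round is handled by a separate Frobenius-norm argument, sketched by reference to~\cite[Lemma 3.6]{KLSU19}.

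\subsection{Contributions}
We prove the covariance theorem without this induction and without any of these four results. Apart from the basic properties of differential privacy, we quote only the standard bound on nets of the sphere. The proof gives the stronger guarantee of relative error in spectral norm. It also shows that the algorithm's correction for sampling error, the parameter $\eta$, may be omitted.

For completeness we also prove the mean theorem~\cite[Theorem 3.1]{BDKU20}. There our argument is a condensed form of the original.

\medskip\noindent\textbf{Approach.}
Imagine running the covariance algorithm with clipping turned off, and let $M$ be the \emph{empirical} covariance of the data in the current coordinates. A round forms $U$ by adding to $M$ some noise and a multiple of $I$ that dominates the noise. It then multiplies the data by $U^{-1/2}$. With $\kappa=\|M^{-1}\|$,
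\[
M\preceq U\preceq M+\tfrac12 I\preceq (1+\kappa/2)M,
\]
so the new empirical covariance $M'=U^{-1/2}MU^{-1/2}$ satisfies
\[
M'\preceq I\preceq(1+\kappa/2)M'.
\]
The right inequality says that $\kappa$ falls geometrically to a constant. The left one says that each point has squared length at most its leverage score, a quantity that does not depend on the coordinates. For Gaussian data, a leverage score is a conditional expectation of a chi-squared variable. By Jensen's inequality it obeys the very tail bound that defines the clipping radius, so clipping would have done nothing. The true covariance plays no part in the iteration.

\subsection{Problem Formulation}
The input consists of $X_1,\dots,X_n\in\R^d$. Privacy must hold for all inputs. Accuracy is required, with probability $1-\beta$ for a given $\beta\in(0,1)$, when the points are independent Gaussian samples. In mean estimation they come from $N(\mu,I)$, where $\mu$ lies in a known Euclidean ball $B_2(c_0,R)$, and we want $\|\hat\mu-\mu\|\le\alpha$. In covariance estimation they come from $N(0,\Sigma)$, where $I\preceq\Sigma\preceq KI$, and we want $\|\hat\Sigma^{-1/2}\Sigma\hat\Sigma^{-1/2}-I\|_F\le\alpha$.

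Here $\|\cdot\|$ is the Euclidean or spectral norm. Constants in $O(\cdot)$ are absolute, and $C$ is a sufficiently large absolute constant. The notation $\tilde\Omega$ hides polylogarithmic factors in $d,1/\alpha,1/\beta,1/\rho,\log R,\log K$, where $\rho$ is the privacy budget; inside it, logarithms are read as at least $1$. We also state each bound with its logarithms explicit.

\subsection{Related Work}
Recursive private preconditioning, with the condition number as the measure of progress, is due to Kamath, Li, Singhal, and Ullman~\cite{KLSU19}. From~\cite{BDKU20} we take the algorithms, the sensitivity calculation, the comparison with an unclipped run, and the observation that an additive error of $I/2$ halves the remaining slack. Later work adapts \textsc{CoinPress} to other distributions~\cite{CHHK21,ZZ25}.

Closest to our viewpoint are Mahpud and Sheffet~\cite{MS25}. They analyze a variant of the eigenvalue-thresholding algorithm of~\cite{KLSU19} against the empirical second moment, and show by induction that only points of high leverage are clipped. Bounded leverage is also the regularity condition of Brown, Hopkins, and Smith~\cite{BHS23}. Chen, Li, Rakhlin, and Simchi-Levi~\cite{CLRS25} study a different inverse-square-root iteration by following its extreme eigenvalues in the rescaled coordinates.

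The probabilistic tools are classical. The chi-squared bounds are those of Laurent and Massart~\cite{LM00}, and the matching Chernoff bound for random projections appears in Dasgupta and Gupta~\cite{DG03}. We bound the noise through Trotter's tridiagonal model~\cite{Tro84} and its row sums, as Silverstein~\cite{Sil85} did for Wishart matrices.

\section{Preliminaries}
Two datasets of size $n$ are \emph{neighbors} if one is obtained from the other by replacing a point.

\begin{definition}[zCDP~\cite{BS16}]
An algorithm is $\rho$-zCDP if, for all $a>1$, its output distributions on any two neighbors have order-$a$ R\'enyi divergence at most $\rho a$.
\end{definition}

\begin{fact}[\cite{BS16}]\label{ft:privacy}
If $\|f(X)-f(X')\|\le\Delta$ for all neighbors $X,X'$, then releasing the vector $f(X)+N(0,\frac{\Delta^2}{2\rho}I)$ is $\rho$-zCDP. The zCDP parameters add under adaptive composition and are preserved by post-processing.
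\end{fact}

\section{A New Analysis of Multivariate Gaussian Estimation}\label{sec:main}
We now recall the two algorithms and state their guarantees. The proofs are in Appendix~\ref{app:proofs}, and the tail bounds they use are proved in Appendix~\ref{app:tails}.

Both algorithms run for $t$ rounds with privacy budgets $\rho_1,\dots,\rho_t$. The privacy claims hold for any positive budgets. The accuracy claims use the schedule of~\cite{BDKU20}:
\[
(\rho_i,\beta_i)=\Big(\frac{\rho}{2(t-1)},\frac{\beta}{4(t-1)}\Big)\quad\text{for } i<t,\qquad (\rho_t,\beta_t)=\Big(\frac\rho2,\frac\beta4\Big).
\]
Set
\[
\Gamma(x)=\sqrt{d+2\sqrt{dx}+2x},\qquad \gamma_i=\Gamma(\log(n/\beta_i)),\qquad \gamma_i'=\Gamma(\log(1/\beta_i)),
\]
and let $D=d+\log(nt/\beta)$. Then $\gamma_i'\le\gamma_i=O(\sqrt D)$, and $\gamma_t$ is the smallest of the $\gamma_i$.

\subsection{Multivariate Private Mean Estimation}
Algorithm~\ref{alg:mean} shrinks a ball around the mean. Its radii are deterministic. In the absence of clipping, every center is the sample mean plus fresh noise, whatever happened in earlier rounds.

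\begin{algorithm}[ht]
\caption{\MVM~\cite{BDKU20}}\label{alg:mean}
\begin{algorithmic}[1]
\State $r_0\gets R$.
\For{$i=1,\dots,t$}
\State $W_j\gets$ the point of $B_2(c_{i-1},r_{i-1}+\gamma_i)$ nearest to $X_j$, for each $j$.
\State $c_i\gets\frac1n\sum_jW_j+N(0,s_i^2I)$, where $s_i=\sqrt2\,(r_{i-1}+\gamma_i)/(n\sqrt{\rho_i})$.
\State $r_i\gets\gamma_i'\sqrt{1/n+s_i^2}$.
\EndFor
\State \Return $\hat\mu=c_t$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:mean}
\MVM\ satisfies $(\sum_i\rho_i)$-zCDP. Let the samples come from $N(\mu,I)$ with $\mu\in B_2(c_0,R)$, let $\alpha>0$ and $t\ge\max(3,\log_2R)$, and assume
\[
n\ge C\Big(\frac D{\alpha^2}+\frac D{\alpha\sqrt\rho}+\frac{\sqrt{Dt}}{\sqrt\rho}\Big).
\]
Then $\|\hat\mu-\mu\|\le\alpha$ with probability at least $1-\beta$. For $t=O(\log R)$, it suffices that
$n=\tilde\Omega\big((\frac d{\alpha^2}+\frac d{\alpha\sqrt\rho}+\frac{\sqrt{d\log R}}{\sqrt\rho})\log\frac1\beta\big)$.
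\end{theorem}

\subsection{Multivariate Private Covariance Estimation}
Algorithm~\ref{alg:cov} uses noise of scale $\sigma_i=\gamma_i^2/(n\sqrt{\rho_i})$ and a shift $\tau_i=\eta_i+\nu_i$. With $w=((\log d)/d)^{1/3}$, the two parts of the shift are
\begin{align*}
\eta_i&=2a_i+a_i^2, & a_i&=\sqrt{d/n}+\sqrt{2\log(2/\beta_i)/n},\\
\nu_i&=\sigma_i\big(2\sqrt d+b_d+\sqrt{8\log(1/\beta_i)}\big), & b_d&=2d^{1/6}\log^{1/3}d+\frac{6(1+w)\sqrt{\log d}}{\sqrt{\log(1+w)}},
\end{align*}
where $b_1=0$ by continuity.\footnote{We correct three slips in the printed algorithm. Its noise variance $\Delta^2/2\rho_s^2$ should be $\Delta^2/2\rho_s$, and $\ln(\beta_s/2)$ in $\eta$ should be $\ln(2/\beta_s)$. Also, $A_i$ need not be symmetric, so the output needs a transpose. One could instead replace $A_i$ by $(A_i^TA_i)^{1/2}$. This multiplies it on the left by an orthogonal matrix and does not affect our proof.}
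Since $w/2\le\log(1+w)\le w\le1$, we have $6\sqrt{\log d}\le b_d=O(\sqrt d)$. All we need from these formulas is that, for $n\ge D$,
\begin{equation}\label{eq:params}
0\le\eta_i=O\big(\sqrt{D/n}\big),\qquad
\sigma_i\big(2\sqrt d+\sqrt{8\log(d/\beta_i)}\big)\le\nu_i=O\Big(\frac{D^{3/2}}{n\sqrt{\rho_i}}\Big).
\end{equation}

\begin{algorithm}[ht]
\caption{\MVC~\cite{BDKU20}}\label{alg:cov}
\begin{algorithmic}[1]
\State $A_0\gets I/\sqrt K$.
\For{$i=1,\dots,t$}
\State $W_j\gets$ the point of $B_2(0,\gamma_i)$ nearest to $A_{i-1}X_j$, for each $j$.
\State Draw a symmetric $Y_i$ with independent $N(0,\sigma_i^2)$ entries on and above the diagonal.
\State $Z_i\gets\frac1n\sum_jW_jW_j^T+Y_i$ and $U_i\gets Z_i+\tau_iI$.
\State $A_i\gets U_i^{-1/2}A_{i-1}$. \Comment{If $U_i\not\succ0$, keep $A_i=A_{i-1}$.}
\EndFor
\State \Return $\hat\Sigma=A_{t-1}^{-1}Z_tA_{t-1}^{-T}$.
\end{algorithmic}
\end{algorithm}

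Write $S=\frac1n\sum_jX_jX_j^T$, and call $\|S^{-1/2}X_j\|^2$ the \emph{leverage score} of $X_j$; this is $n$ times the usual normalization. The next lemma is the whole analysis of the iteration. It is deterministic, so the dependence of $A_i$ on the samples needs no attention.

\begin{lemma}\label{lem:key}
Fix a dataset with $S\succ0$, and fix the matrices $Y_1,\dots,Y_t$. Assume that
\begin{enumerate}
\item[(a)] $\|X_j\|\le\sqrt K\gamma_1$ and $\|S^{-1/2}X_j\|\le\gamma_t$ for all $j$;
\item[(b)] $\|Y_i\|\le\tau_i\le1/4$ for all $i<t$.
\end{enumerate}
Then \MVC\ clips no point, and
\[
\|S^{-1/2}\hat\Sigma S^{-1/2}-I\|\le\big(2+2^{1-t}K\|S^{-1}\|\big)\,\|Y_t\|.
\]
\end{lemma}

One union bound over the data and the noise turns the lemma into the main theorem.

\begin{theorem}\label{thm:cov}
\MVC\ satisfies $(\sum_i\rho_i)$-zCDP. Let the samples come from $N(0,\Sigma)$ with $I\preceq\Sigma\preceq KI$, let $0<\eps\le1/2$ and $t\ge3+\log_2K$, and assume
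\begin{equation}\label{eq:n}
n\ge C\Big(\frac D{\eps^2}+\frac{D^{3/2}}{\eps\sqrt\rho}+\frac{\sqrt{D^3t}}{\sqrt\rho}\Big).
\end{equation}
Then $(1-\eps)\Sigma\preceq\hat\Sigma\preceq(1+\eps)\Sigma$ with probability at least $1-\beta$. In particular, for $t=O(\log K)$ and $0<\alpha\le\sqrt d$, a sample of size
\[
n=\tilde\Omega\Big(\Big(\frac{d^2}{\alpha^2}+\frac{d^2}{\alpha\sqrt\rho}+\frac{\sqrt{d^3\log K}}{\sqrt\rho}\Big)\log\frac1\beta\Big)
\]
gives $\|\hat\Sigma^{-1/2}\Sigma\hat\Sigma^{-1/2}-I\|_F\le\alpha$ with probability at least $1-\beta$.
\end{theorem}

\section{Conclusions}
The covariance iteration of \textsc{CoinPress} whitens the dataset it is given. Gaussianity serves only to bound the norms and leverage scores of the points, and to compare $S$ with $\Sigma$ once. The shift therefore has to cover only the privacy noise. Our proof of Theorem~\ref{thm:cov} works for any shifts with $\nu_i\le\tau_i\le1/4$, including those with $\eta_i=0$.

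\appendix
\section{Proofs for Section~\ref{sec:main}}\label{app:proofs}
For either algorithm, the \emph{unclipped run} uses the same data and noise but skips the clipping. If all its points lie in the clipping ball in every round, then it is identical to the actual run.

\subsection{Proof of Theorem~\ref{thm:mean}}
Given $c_{i-1}$, replacing a point moves the clipped mean by at most $2(r_{i-1}+\gamma_i)/n$. Fact~\ref{ft:privacy} gives privacy.

In the unclipped run, $c_i-\mu\sim N(0,(1/n+s_i^2)I)$ for $i\ge1$. By Lemma~\ref{lem:chi}, except with probability $\sum_i\beta_i+\beta_t\le\beta$, we have $\|c_i-\mu\|\le r_i$ for all $i$ and $\|X_j-\mu\|\le\gamma_t$ for all $j$. Then $\|X_j-c_{i-1}\|\le r_{i-1}+\gamma_i$ throughout. So the runs agree, and $\|\hat\mu-\mu\|\le r_t$.

The radii satisfy
\[
r_i\le\frac{\gamma_i'}{\sqrt n}+\frac{\sqrt2\,\gamma_i'}{n\sqrt{\rho_i}}\,(r_{i-1}+\gamma_i).
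\]
For $i<t$, the assumption $n\ge C\sqrt{Dt/\rho}$ gives $r_i\le r_{i-1}/2+O(\sqrt D)$. Hence $r_{t-1}\le2^{1-t}R+O(\sqrt D)=O(\sqrt D)$, and $r_t=O(\sqrt{D/n}+D/(n\sqrt\rho))\le\alpha$. The $\tilde\Omega$ form follows from $D\le d(1+\log(nt/\beta))$. \qed

\subsection{Proof of Lemma~\ref{lem:key}}
In the unclipped run, let $M_i=A_iSA_i^T$ and $\kappa_i=\|M_i^{-1}\|$. Thus $M_0=S/K\succ0$ and $U_i=M_{i-1}+Y_i+\tau_iI$. For $1\le i<t$, assumption (b) gives
\[
M_{i-1}\preceq U_i\preceq M_{i-1}+\tfrac12I\preceq(1+\kappa_{i-1}/2)M_{i-1}.
\]
In particular, $U_i$ and $M_i=U_i^{-1/2}M_{i-1}U_i^{-1/2}$ stay positive definite. Multiplying on both sides by $U_i^{-1/2}$ yields
\begin{equation}\label{eq:chain}
M_i\preceq I\preceq(1+\kappa_{i-1}/2)M_i.
\end{equation}

Put $B_i=A_iS^{1/2}$, so that $B_iB_i^T=M_i$. The left half of~\eqref{eq:chain} says $\|B_i\|\le1$, whence
\[
\|A_iX_j\|\le\|S^{-1/2}X_j\|\le\gamma_t\le\gamma_{i+1}.
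\]
Also $\|A_0X_j\|\le\gamma_1$ by (a). So the two runs agree.

The right half of~\eqref{eq:chain} says $\kappa_i\le1+\kappa_{i-1}/2$, whence $\kappa_{t-1}\le2+2^{1-t}K\|S^{-1}\|$. Finally, $Z_t=M_{t-1}+Y_t$ gives
\[
S^{-1/2}\hat\Sigma S^{-1/2}-I=B_{t-1}^{-1}Y_tB_{t-1}^{-T},
\]
which has norm at most $\|B_{t-1}^{-1}\|^2\|Y_t\|=\kappa_{t-1}\|Y_t\|$. \qed

\subsection{Proof of Theorem~\ref{thm:cov}}
If $\|x\|,\|y\|\le\gamma_i$, then $\|xx^T-yy^T\|_F^2=\|x\|^4+\|y\|^4-2\langle x,y\rangle^2\le2\gamma_i^4$. Given $A_{i-1}$, replacing a point therefore moves the upper triangle of $\frac1n\sum_jW_jW_j^T$, diagonal included, by at most $\Delta=\sqrt2\gamma_i^2/n$. Since $\sigma_i^2=\Delta^2/(2\rho_i)$, Fact~\ref{ft:privacy} gives privacy.

By~\eqref{eq:params} and~\eqref{eq:n}, we have $\nu_i\le\tau_i\le1/4$, and the following events fail with at most the listed probabilities, which sum to $\beta$.
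\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{clll}
 & Event & Failure & Reason\\\hline
1 & $\|\Sigma^{-1/2}X_j\|\le\gamma_1$ for all $j$ & $\beta_1\le\beta/8$ & Lemma~\ref{lem:chi}\\
2 & $\|S^{-1/2}X_j\|\le\gamma_t$ for all $j$ & $\beta_t=\beta/4$ & Lemma~\ref{lem:lev}\\
3 & $\|Y_i\|\le\nu_i$ for all $i<t$ & $2\sum_{i<t}\beta_i=\beta/2$ & Lemma~\ref{lem:noise}\\
4 & $\|Y_t\|\le O(\sigma_t\sqrt D)\le\eps/9$ & $\beta/16$ & Lemma~\ref{lem:noise}\\
5 & $\|\Sigma^{-1/2}S\Sigma^{-1/2}-I\|\le O(\sqrt{D/n})\le\eps/3$ & $\beta/16$ & Lemma~\ref{lem:sample}
\end{tabular}
\end{center}
Suppose all five hold. As $\Sigma\preceq KI$, events 1--3 give the hypotheses of Lemma~\ref{lem:key}. As $\Sigma\succeq I$, event 5 gives $\|S^{-1}\|\le2$, so the bound in that lemma is at most $3\|Y_t\|\le\eps/3$. Together with event 5, this shows
\[
(1-\eps)\Sigma\preceq(1-\eps/3)S\preceq\hat\Sigma\preceq(1+\eps/3)S\preceq(1+\eps)\Sigma.
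\]
Every eigenvalue of $\hat\Sigma^{-1/2}\Sigma\hat\Sigma^{-1/2}$ is then within $2\eps$ of $1$, so the Frobenius error is at most $2\eps\sqrt d$. For the last claim, take $\eps=\alpha/(2\sqrt d)$ and use $D\le d(1+\log(nt/\beta))$ in~\eqref{eq:n}. \qed

\begin{remark}
As $\beta\to0$, the bound~\eqref{eq:n} grows like $\log^{3/2}(1/\beta)$. This is inherent in the algorithm, so the tilde in~\cite{BDKU20} must also absorb a factor $\sqrt{\log(1/\beta)}$. Indeed, for any $n\ge d$, events 1--3 alone give the left half of~\eqref{eq:chain} and rule out clipping. Given the data and the earlier noise, $\hat\Sigma_{11}$ is then Gaussian with mean $S_{11}$ and standard deviation at least $\sigma_t\|A_{t-1}^{-T}e_1\|^2\ge\sigma_tS_{11}$. Since $S_{11}\ge\Sigma_{11}/2$ with constant probability, accuracy $\alpha=1/2$ requires $\sigma_t=O(1/\sqrt{\log(1/\beta)})$. But $\sigma_t\ge\log(1/\beta)/(n\sqrt\rho)$.
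\end{remark}

\section{Tail Bounds}\label{app:tails}
Recall that $\E e^{\lambda\chi_k^2}=(1-2\lambda)^{-k/2}$ for $\lambda<1/2$. Throughout, $x>0$ and $0<\delta<1$.

\begin{lemma}\label{lem:chi}
Let $V$ be a $\chi_k^2$ variable, or a conditional expectation of one. Then each of the events $V>k+2\sqrt{kx}+2x$ and $V<k-2\sqrt{kx}$ has probability at most $e^{-x}$.
\end{lemma}
\begin{proof}
By Jensen's inequality, $\E e^{\lambda V}\le(1-2\lambda)^{-k/2}$. Markov's inequality with $\lambda=(1-1/u)/2$ bounds $\Pr(V>ku)$ for $u>1$, and $\Pr(V<ku)$ for $0<u<1$, by $e^{-k(u-1-\log u)/2}$. Let $s=\sqrt{x/k}$. We have $u-1-\log u\ge2s^2$ both for $u=1+2s+2s^2\le e^{2s}$ and for $u=1-2s>0$. If $1-2s\le0$, the second event is empty.
\end{proof}

In the next two lemmas, $S$ is the empirical covariance of $n\ge d$ independent samples $X_j\sim N(0,\Sigma)$. It is almost surely invertible.

\begin{lemma}\label{lem:lev}
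For each $j$, $\Pr(\|S^{-1/2}X_j\|>\Gamma(x))\le e^{-x}$.
\end{lemma}
\begin{proof}
Let $X$ be the $n\times d$ data matrix and $P=X(X^TX)^{-1}X^T$, so that $\|S^{-1/2}X_j\|^2=n\|Pe_j\|^2$. The law of $X$ is invariant under rotations of $\R^n$, so $P$ projects onto a uniformly random $d$-dimensional subspace. Thus $n\|Pe_j\|^2$ is distributed as $V=n(g_1^2+\dots+g_d^2)/\|g\|^2$, where $g\sim N(0,I_n)$. Since $\|g\|^2$ has mean $n$ and is independent of $g/\|g\|$,
\[
V=\E\big[\,g_1^2+\dots+g_d^2\;\big|\;g/\|g\|\,\big].
\]
Now apply Lemma~\ref{lem:chi}.
\end{proof}

The sampling error is never compared with a parameter of the algorithm, so a crude bound is enough.

\begin{lemma}\label{lem:sample}
Let $E=\Sigma^{-1/2}S\Sigma^{-1/2}-I$ and $x=\log(2\cdot9^d/\delta)$. Then $\|E\|\le4\sqrt{x/n}+4x/n$ with probability at least $1-\delta$.
\end{lemma}
\begin{proof}
There is a set $\mathcal N$ of at most $9^d$ unit vectors such that every symmetric $E$ satisfies $\|E\|\le2\max_{u\in\mathcal N}|u^TEu|$~\cite[Lemmas 5.2 and 5.4]{Ver12}. For each $u\in\mathcal N$, $n(1+u^TEu)\sim\chi_n^2$. Apply Lemma~\ref{lem:chi} and a union bound.
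\end{proof}

\begin{lemma}\label{lem:noise}
Let $Y$ be a symmetric $d\times d$ matrix with independent $N(0,1)$ entries on and above the diagonal. Then $\Pr\big(\|Y\|>2\sqrt d+\sqrt{8\log(d/\delta)}\big)\le2\delta$.
\end{lemma}
\begin{proof}
Add an independent $N(0,1)$ variable to each diagonal entry. The result $H$ has density proportional to $e^{-\|H\|_F^2/4}$, which is invariant under orthogonal conjugation. Change basis orthogonally in the last $d-1$ coordinates so that the part of the first column below the diagonal points along $e_2$. The lower right block keeps its law and remains independent of that column, so we may repeat inside it. We end with a symmetric tridiagonal matrix of the same norm, with independent entries $N(0,2)$ on the diagonal and $\chi_{d-1},\dots,\chi_1$ below it. Its norm is at most its largest absolute row sum.

For $\theta>0$ and $k\le d$, put $a=\theta+\sqrt d$. The inequality $\chi_k\le(a+\chi_k^2/a)/2$ gives
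\[
\E e^{\theta\chi_k}\le e^{\theta a/2}(1+\theta/\sqrt d)^{d/2}\le e^{\theta\sqrt d+\theta^2/2}.
\]
Also $\E e^{\theta|N(0,2)|}\le2e^{\theta^2}$. Each of the $d$ rows has one diagonal entry and at most two others. Since $Y=\E[H\mid Y]$, Jensen's inequality gives
\[
\E e^{\theta\|Y\|}\le\E e^{\theta\|H\|}\le2d\,e^{2\theta\sqrt d+2\theta^2}.
\]
Markov's inequality with $\theta=s/4$ yields $\Pr(\|Y\|>2\sqrt d+s)\le2d\,e^{-s^2/8}$. Take $s=\sqrt{8\log(d/\delta)}$.
\end{proof}

\end{document}
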